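# Attracting Saddle Points with Nonsingular Generalized Hessians in Difference-of-Moreau-Envelope Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**
Suppose that the difference-of-Moreau-envelope (DME) smoothing of a difference-of-convex (DC) function is level-bounded, and that all generalized Hessians at its critical points are nonsingular. Then its Polyak-Łojasiewicz-Kurdyka (PLK) exponent is $1/2$, and gradient descent converges linearly to a stationary point. For $C^2$ functions and short steps, the limit is moreover a local minimizer for almost every initial point. We show that this last conclusion fails for DME functions in every dimension $n\ge3$, however short the steps. For each $1\le k\le n-1$, we construct a DC problem that satisfies these hypotheses and has a saddle point of index $k$ attracting an open set, for all smoothing parameters and all admissible step sizes. The examples are smooth away from the saddle point, but they are not semialgebraic.

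The plane behaves differently. Let the gradient be $L$-Lipschitz, and let the generalized Hessians at a planar saddle point have eigenvalues of modulus at least $\mu$. Then gradient descent with a constant step below $4\mu/(L^2+3\mu L)$ avoids the saddle point from almost every initial point. This bound is asymptotically sharp as $\mu/L\to0$.

**Keywords** Difference-of-Moreau-envelope smoothing · Generalized Hessian · Saddle point avoidance · Polyak-Łojasiewicz-Kurdyka exponent · Gradient descent

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05 · 37N40

## 1 Introduction

A DC problem has the form

$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\tag{1}$$

where $f$ and $g$ are proper, closed and convex. Replacing both components by their Moreau envelopes [8] gives the DME-based model

$$\min_{s\in\mathbb R^n}F_\lambda(s):=e_\lambda f(s)-e_\lambda g(s),\qquad\lambda>0.\tag{2}$$

The gradient of $F_\lambda$ is $1/\lambda$-Lipschitz. Gradient descent with step $\alpha\lambda$ on (2) is the algorithm **GD** of [17]:

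$$s^{t+1}=s^t+\alpha\big(\operatorname{prox}_{\lambda f}(s^t)-\operatorname{prox}_{\lambda g}(s^t)\big),\qquad 0<\alpha<2.\tag{3}$$

If $f=p+q$, with $q$ convex and $\nabla p$ Lipschitz with modulus less than $1/\lambda$, one can also use the inexact variant **IGD** of [15]:

$$x^{t+1}=\operatorname{prox}_{\lambda q}\big(z^t-\lambda\nabla p(x^t)\big),\quad z^{t+1}=z^t+\beta\big(x^{t+1}-\operatorname{prox}_{\lambda g}(z^t)\big),\quad 0<\beta<2.\tag{4}$$

S. Sun [16] derived convergence rates for both algorithms from PLK exponents. The criterion given there for the exponent $1/2$ is that every generalized Hessian at every critical point be nonsingular [16, Theorem 5.1 and Corollary 5.1]. We call such critical points *nondegenerate*. The limits obtained in [16] are stationary points, and we ask whether nondegeneracy also makes them local minimizers for almost every initial point.

For $C^2$ functions and short steps, the answer is yes [11]. This has been extended to $C^2$ DC problems [10] and to varying step sizes [12]. Weaker smoothness is allowed in the center-stable manifold theorem of [3], which needs the iteration map to be strictly differentiable at the saddle point. It is also allowed in [5], where an active manifold makes that map $C^1$. For gradient descent, all these conditions reduce the generalized Hessian to a single matrix.

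In the negative direction, a smooth saddle point can attract a set of positive measure at an exceptional step size [14]. The example closest to ours is due to Davis and Drusvyatskiy [5]: gradient descent on a Moreau envelope of $(|x|+|y|)^2-2x^2$ converges to a saddle point from a whole cone. That saddle point is degenerate, because its generalized Hessian contains both positive definite and indefinite matrices.

Nondegeneracy excludes this mechanism, since it forces all nearby Hessians and all their convex combinations to have the same inertia. To the best of our knowledge, it was not known whether this suffices for avoidance. We prove the following.

- For every $n\ge3$ and $1\le k\le n-1$, a nondegenerate saddle point of index $k$ can attract an open set under the gradient flow and all sufficiently accurate discretizations of it. The function is even strongly convex along one subspace and strongly concave along a complementary one (Theorem 3.1). If $n\ge4$ and $k\le n-2$, a given pair of subspaces can occur exactly when it is not orthogonal (Theorem 3.2).
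- In the plane, nondegenerate saddle points are avoided for short constant steps. The worst-case threshold for the step is $(4+O(\mu/L))\mu/L^2$ as $\mu/L\to0$ (Theorem 3.3). For ill-conditioned saddle points, this is far below the bound $1/L$ of the smooth theory.
- For every $n\ge3$, there is a DC problem that satisfies the hypotheses of [16, Corollary 5.1] and traps **GD**, **IGD** and the DC algorithm [13] at a saddle point, for all admissible parameters (Theorem 4.1).

The examples repeat one pattern on infinitely many scales and are therefore not semialgebraic. They use two ideas from dynamical systems: prescribing derivatives along an orbit, as in Franks [7], and turning a surviving direction into a contracted one, as in the Mañé–Bochi argument [2]. The difficulty here is to do this with gradient fields whose Hessians stay in one convex set of nonsingular matrices.

Section 2 fixes the notation. Section 3 treats general Lipschitz differentiable functions, and Section 4 applies the results to DME-specific algorithms.

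## 2 Notation and Preliminaries

We write $e_1,\dots,e_n$ for the standard basis, $\mathbb S^n$ for the symmetric matrices, and $P_E$ for the orthogonal projection onto a subspace $E$. *Smooth* means $C^\infty$. The value $e_\lambda f(s)$ and the point $\operatorname{prox}_{\lambda f}(s)$ are the minimum and the minimizer of $f+\frac1{2\lambda}\|\cdot-s\|^2$. A *flow line* of $h$ solves $\dot x=-\nabla h(x)$, and an *ascent line* solves $\dot y=\nabla h(y)$.

Let $C^{1,1}$ be the class of functions with Lipschitz gradient. For $h\in C^{1,1}$, the generalized Hessian $\partial^2h(x)$ is the convex hull of all limits of $\nabla^2h(x^j)$ with $x^j\to x$. Excluding a null set of points $x^j$ does not change it. Indeed, by the divergence theorem, each Hessian that exists is the limit of the averages of $\nabla^2h$ over small balls.

We say that $h\in C^{1,1}$ has *PLK exponent $1/2$* if every $\bar x$ has a neighborhood on which $\|\nabla h(x)\|^2\ge c\,(h(x)-h(\bar x))$ for some $c>0$.

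**Fact 2.1** *Let $h\in C^{1,1}$.*

*(i) The mapping $\partial^2h$ is upper semicontinuous, with nonempty compact convex values in $\mathbb S^n$ [4, Proposition 2.6.2].*

*(ii) For all $x,y$, we have $\nabla h(x)-\nabla h(y)=A(x-y)$ for some $A\in\operatorname{conv}\partial^2h([x,y])$ [4, Proposition 2.6.5].*

*(iii) Near a nondegenerate critical point, $\nabla h$ has a Lipschitz inverse defined on a neighborhood of $0$ [4, Theorem 7.1.1].*

*(iv) If all critical points are nondegenerate, then $h$ has PLK exponent $1/2$ [16, Theorem 5.1].*

At a nondegenerate critical point, all generalized Hessians have the same number of negative eigenvalues. This number is the *index*. Points of index $0$ and $n$ are strict local minimizers and maximizers, respectively.

A *splitting* is a pair $(E_+,E_-)$ of nonzero complementary subspaces. It defines the open convex cone

$$\mathcal K:=\{A\in\mathbb S^n: A\text{ is positive definite on }E_+\text{ and negative definite on }E_-\}.$$

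Every matrix in $\mathcal K$ is nonsingular and has $\dim E_-$ negative eigenvalues. For $c\ge0$,

$$\mathcal K+c\,uu^T\subseteq\mathcal K\ \text{ if }u\perp E_-,\qquad \mathcal K-c\,uu^T\subseteq\mathcal K\ \text{ if }u\perp E_+.\tag{5}$$

**Definition 2.1** An *$\eta$-curve* of $h$ is a locally Lipschitz curve $y:[0,\infty)\to\mathbb R^n$ with $\|\dot y+\nabla h(y)\|\le\eta\|y\|$ almost everywhere.

Let $h\in C^{1,1}$ be smooth on $\mathbb R^n\setminus\{0\}$, with $h(0)=0$ and $\nabla h(0)=0$. We call $h$ a *trap* for a splitting if the following hold.

(i) There is a compact convex set $K\subset\mathcal K$ that contains $\partial^2h(x)$ for every $x$.

(ii) There are a nonempty open set $U$ and constants $\eta,c,C>0$ such that every $\eta$-curve starting in $U$ satisfies $\|y(\tau)\|\le Ce^{-c\tau}$.

By Fact 2.1(ii), the origin is the only critical point of a trap. It is a nondegenerate saddle point of index $\dim E_-$. The next remark shows that (ii) covers inexact gradient methods with short, possibly varying, steps.

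**Remark 2.1** Let $\nabla h$ be $L$-Lipschitz with $\nabla h(0)=0$, and let $\delta\le1/4$. Suppose that

$$u^{t+1}=u^t-\gamma_td^t,\quad\|d^t-\nabla h(u^t)\|\le\delta L\|u^t\|,\quad0<\gamma_tL\le\delta,\quad\textstyle\sum_t\gamma_t=\infty.$$

Join $u^t$ to $u^{t+1}$ linearly in time $\gamma_t$. On this segment, $\|y-u^t\|\le2\delta\|u^t\|$, so $\|\dot y+\nabla h(y)\|\le3\delta L\|u^t\|\le6\delta L\|y\|$. The resulting polygon is therefore a $6\delta L$-curve.

We also need two results on products of matrices.

**Fact 2.2** *(i) Every real matrix with positive determinant is a finite product of symmetric positive definite matrices [1].*

*(ii) Let $\mathcal V$ be a linear space of real square matrices, and let $X$ belong to the Lie algebra generated by $\mathcal V$. Then $e^X$ is a finite product of exponentials of elements of $\mathcal V$ [9].*

Throughout, $\theta:\mathbb R\to[0,1]$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. We set $\psi(s):=\int_{-\infty}^s\theta$ and $\chi(x):=1-\theta(\|x\|)$.

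## 3 Nondegenerate Saddle Points of Lipschitz Differentiable Functions

We state the three theorems of this section first and prove them afterwards. The main one shows that a saddle point of any index can be attracting once $n\ge3$.

**Theorem 3.1** (Existence of traps) *Let $n\ge3$ and $1\le k\le n-1$. Then some splitting of $\mathbb R^n$ with $\dim E_-=k$ admits a trap.*

For an orthogonal splitting, the classical invariant cone argument excludes traps. The second theorem shows that an arbitrarily small departure from orthogonality can destroy this conclusion.

**Theorem 3.2** (Splittings that admit traps) *Let $(E_+,E_-)$ be a splitting of $\mathbb R^n$ with $n\ge4$ and $\dim E_+\ge2$. It admits a trap if and only if $E_+$ is not orthogonal to $E_-$.*

The third theorem, together with Remark 2.1, shows that Theorem 3.1 fails for $n=2$.

**Theorem 3.3** (The step size threshold in the plane) *Let $h\in C^{1,1}$ on $\mathbb R^2$ have an $L$-Lipschitz gradient. Let $\bar x$ be a nondegenerate critical point of positive index, and suppose that all eigenvalues of all matrices in $\partial^2h(\bar x)$ have modulus at least $\mu>0$. Let $W_\gamma$ be the set of initial points from which $x^{t+1}=x^t-\gamma\nabla h(x^t)$ converges to $\bar x$.*

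*(i) If $0<\gamma<\dfrac{4\mu}{L^2+3\mu L}$, then $W_\gamma$ has Lebesgue measure zero.*

*(ii) For all $\mu,L,\gamma$ with $0<3\mu<L$ and $\dfrac{4\mu}{L^2+3\mu^2}<\gamma\le\dfrac1L$, there are such $h$ and $\bar x$ for which $W_\gamma$ has nonempty interior.*

### 3.1 Construction Tools

A trap will consist of rescaled copies of one compactly supported perturbation of a quadratic function. Fix a splitting and a matrix $A_0=\operatorname{diag}(1,B)\in\mathcal K$, and put $Q(x):=\frac12\langle x,A_0x\rangle$.

A *cell* is a smooth function $\phi$, together with a flow line $x:\mathbb R\to\mathbb R^n$, such that:

- all Hessians of $\phi$ lie in $\mathcal K$;
- $\phi-Q$ has compact support in $\mathbb R^n\setminus\{0\}$;
- $x(\tau)=c_\pm e^{-\tau}e_1$ near $\tau=\pm\infty$, for some $c_\pm>0$.

An interval $[\tau_0,\tau_1]$ is a *window* if $x$ has this last form outside $(\tau_0,\tau_1)$, and the open shell $\{y:\|x(\tau_1)\|<\|y\|<\|x(\tau_0)\|\}$ contains both $\operatorname{supp}(\phi-Q)$ and $x((\tau_0,\tau_1))$. This holds whenever $-\tau_0$ and $\tau_1$ are large. The rescaling $\phi\mapsto r^{-2}\phi(r\,\cdot)$ preserves $Q$, the set of Hessians, and time along flow lines.

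Let $\Phi(\tau,\sigma)$ be the solution operator of $\dot w=-\nabla^2\phi(x(\tau))w$. Put $N(\tau):=\dot x(\tau)^\perp$, and define the *transversal map*

$$\Pi(\tau,\sigma):=P_{N(\tau)}\Phi(\tau,\sigma)|_{N(\sigma)}.$$

Since $\Phi(\tau,\sigma)\dot x(\sigma)=\dot x(\tau)$, we have $\Pi(\tau,\sigma)\Pi(\sigma,\sigma')=\Pi(\tau,\sigma')$. For a window, $\Pi(\tau_1,\tau_0)$ maps $e_1^\perp$ to itself.

**Lemma 3.1** (From a cell to a trap) *Suppose that a cell has a window for which the spectral radius of $\Pi(\tau_1,\tau_0)$ is less than $\rho:=\|x(\tau_1)\|/\|x(\tau_0)\|$. Then, for every $l\ge0$, the splitting $(E_+\times\mathbb R^l,E_-\times\{0\})$ admits a trap.*

*Proof* Rescale so that $x(\tau_0)=e_1$, and let $T:=\tau_1-\tau_0$. Define

$$h(y):=Q(y)+\sum_{j\in\mathbb Z}\rho^{2j}(\phi-Q)(\rho^{-j}y).\tag{6}$$

The summands have disjoint supports, and $h(\rho y)=\rho^2h(y)$. Away from the origin, $h$ is smooth and its Hessians lie in the compact set $\nabla^2\phi(\{\rho\le\|y\|\le1\})\subset\mathcal K$. Also, $\nabla h(y)=O(\|y\|)$. Hence $h\in C^{1,1}$ and Definition 2.1(i) holds.

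For small $w\in e_1^\perp$, the flow line from $e_1+w$ crosses $\{y_1=\rho\}$ transversally at a time near $T$. Write the crossing point as $\rho(e_1+R(w))$. Then $R$ is smooth, $R(0)=0$, and $DR(0)=\Pi(\tau_1,\tau_0)/\rho$ has spectral radius less than one.

If $l>0$, add $\frac\Lambda2\|z\|^2$ to $h$, where $z\in\mathbb R^l$. This appends the block $\rho^{-1}e^{-\Lambda T}I$ to $DR(0)$, so the preceding properties persist for large $\Lambda$.

In a suitable norm, $R$ is a contraction near $0$. Hence there is a compact neighborhood $D$ of $e_1$ in $\{y_1=1\}$ such that every flow line from $D$ crosses the relative interior of $\rho D$ transversally, at a time in $(T/2,2T)$. By the intermediate value theorem, all uniformly close continuous curves also meet $\rho D$. Gronwall's inequality and compactness therefore give a bounded open set $U\supset D$ and $\eta>0$ such that every $\eta$-curve from $U$ meets $\rho D$ at a time in $[T/2,2T]$.

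The class of $\eta$-curves is invariant under time shifts and multiplication by $\rho^{-1}$. Thus an $\eta$-curve from $U$ meets $\rho D,\rho^2D,\dots$ at times whose gaps lie in $[T/2,2T]$. Between these times, its growth is controlled by $\|\dot y\|=O(\|y\|)$. This proves Definition 2.1(ii). □

The next lemma changes the Hessian along a flow line without moving the line. The change need not be small.

**Lemma 3.2** (Prescribing Hessians) *Let $\mathcal O\subset\mathbb S^n$ be open and convex, and let $\phi$ be smooth with all Hessians in $\mathcal O$. Each of the following changes can be made while keeping these properties of $\phi$.*

*(i) Let $x$ be a nonconstant flow line. Let $S:\mathbb R\to\mathbb S^n$ be smooth and compactly supported, with $S(\tau)\dot x(\tau)=0$ and $\nabla^2\phi(x(\tau))+S(\tau)\in\mathcal O$. Then a change supported arbitrarily near $x(\operatorname{supp}S)$ preserves the gradient at every $x(\tau)$ and adds $S(\tau)$ to the Hessian there.*

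*(ii) Let $\nabla^2\phi(\bar y)+S\in\mathcal O$. Then a change supported arbitrarily near $\bar y$ preserves the gradient at $\bar y$ and adds $S$ to the Hessian there.*

*Proof* (i): Since $\phi$ strictly decreases along $x$, the flow line is embedded. In a tubular neighborhood of a slightly larger arc than $x(\operatorname{supp}S)$, write $y=x(\tau)+z$ with $z\perp\dot x(\tau)$. Put $r:=\|z\|$ and $\Sigma(y):=\frac12\langle z,S(\tau)z\rangle$. On the arc, $Dz=P_{N(\tau)}$. Together with $S\dot x=0$, this gives

$$\Sigma=O(r^2),\qquad\nabla\Sigma=O(r),\qquad\nabla^2\Sigma=S(\tau)+O(r).$$

Use the logarithmic cutoff $\theta_\epsilon:=\theta(-\epsilon\log r)$. It equals $1$ near the arc and vanishes for $r\ge e^{-1/\epsilon}$. Its first and second derivatives are $O(\epsilon/r)$ and $O(\epsilon/r^2)$. Therefore, on the support of $\theta_\epsilon\Sigma$,

$$\nabla^2(\phi+\theta_\epsilon\Sigma)=\nabla^2\phi(x(\tau))+\theta_\epsilon S(\tau)+O(\epsilon).$$

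By convexity, the main term lies in a fixed compact subset of $\mathcal O$. Hence $\phi+\theta_\epsilon\Sigma$ has the required properties for small $\epsilon$.

(ii): Repeat the argument with $z:=y-\bar y$. □

**Lemma 3.3** (Collapsing one direction) *Consider a cell, times $\tau_0<\sigma<\tau_1$, and a unit vector $u\in N(\sigma)$ with $u\perp E_-$. There are cells with the same flow line, differing from the given one only arbitrarily near $x(\sigma)$, whose transversal maps from $\tau_0$ to $\tau_1$ are arbitrarily close to*

$$\Pi(\tau_1,\sigma)(I-uu^T)\Pi(\sigma,\tau_0).$$

*Proof* Let $j_\delta$ be smooth and supported in $[\sigma,\sigma+\delta]$, with $0\le j_\delta\le2/\delta$ and $\int j_\delta=1$. Fix $\ell>0$, and put

$$u(\tau):=P_{N(\tau)}u,\qquad S(\tau):=\ell j_\delta(\tau)u(\tau)u(\tau)^T.$$

Then $S\dot x=0$ and $S\succeq0$. On the support of $j_\delta$ we have $u(\tau)=u+O(\delta)$, so $\langle z,Sz\rangle=O(\ell\delta)\|z\|^2$ for $z\in E_-$. Thus Lemma 3.2(i) applies with $\mathcal O=\mathcal K$ when $\delta$ is small.

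The new Hessian along $x$ differs from $\ell j_\delta uu^T$ by $O(\delta)$ in $L^1[\sigma,\sigma+\delta]$. By Gronwall's inequality, the new $\Phi(\sigma+\delta,\sigma)$ tends to $e^{-\ell uu^T}$ as $\delta\to0$. This matrix fixes $\dot x(\sigma)$ and tends to $I-uu^T$ as $\ell\to\infty$. □

To use Lemma 3.3, we need flow lines that turn in a suitable way. We obtain them from ridge functions. Let $G$ be a finite sum of terms

$$+\psi(\langle u,y\rangle-c)\ \text{ with }u\perp E_-,\qquad-\psi(\langle u,y\rangle-c)\ \text{ with }u\perp E_+,$$

where $u_1\ge0$ and $c\ge0$ in every term. Then $\nabla G$ is bounded, and $G$ vanishes near the ray $\{se_1:s\le0\}$. For $m>0$ and $\epsilon\ge0$, let $y^\epsilon$ be the ascent line with $y^\epsilon(0)=0$ of

$$\phi_\epsilon(y):=\epsilon Q(y)+my_1+G(y).\tag{7}$$

For $\epsilon>0$, translating by $me_1/\epsilon$ and dividing by $\epsilon$ turns (7), up to a constant, into

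$$\tilde\phi:=Q+\tilde G,\qquad\tilde G(y):=\epsilon^{-1}G(y-me_1/\epsilon).$$

The corresponding ascent line is $\tilde y(\tau):=y^\epsilon(\tau/\epsilon)+me_1/\epsilon$.

**Lemma 3.4** (Completion to a cell) *Suppose that $B\prec I$, $\epsilon>0$, and $\tilde y_1(\tau)\to+\infty$ as $\tau\to\infty$. For every $T>0$, there is a cell that agrees with $\tilde\phi$ near $\tilde y([0,T])$ and whose flow line traverses this arc backwards.*

*Proof* For $\tau\le0$, we have $\tilde y(\tau)=e^\tau me_1/\epsilon$, and $\tilde G$ vanishes near the origin. Only the other end of the line needs attention.

Replace $\tilde G$ by $\chi(\cdot/R)\tilde G$. The Hessian of the new function is $A_0+\chi(\cdot/R)\nabla^2\tilde G+O(1/R)$, which lies in $\mathcal K$ for large $R$ by (5). The gradient of $\chi(\cdot/R)\tilde G$ is bounded by a constant $C_0$ independent of $R\ge1$.

Choose $T'>T$ with $\tilde y_1(T')>C_0$, and take $R$ so large that nothing changes near $\tilde y((-\infty,T'])$. The new ascent line satisfies $\dot y_1\ge y_1-C_0$, so $y_1\to+\infty$. It is therefore eventually an ascent line of $Q$, that is, a curve $(s,s^Bw)$ with $w\in\mathbb R^{n-1}$.

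We now bend this curve onto the axis. Rescaling by a large factor $r$ replaces $w$ by $w_r:=r^{B-I}w$, which tends to zero. For $s>0$, put

$$\omega(s):=(1-\theta(s))s^Bw_r,\qquad\zeta(s):=\big(I+\omega'\omega'^T\big)^{-1}(s\omega'-B\omega).$$

The function $\zeta$ vanishes outside $[1,2]$. In the coordinates $y=(s,z)$, add the term $\chi(z)\langle\zeta(s),z-\omega(s)\rangle$. It has compact support and tends to zero in $C^2$ as $r\to\infty$, so the Hessians stay in $\mathcal K$. For $s\ge1$, the new gradient at $(s,\omega(s))$ is

$$\big(s-\langle\zeta,\omega'\rangle,\ B\omega+\zeta\big)=\big(s-\langle\zeta,\omega'\rangle\big)(1,\omega'),$$

and the scalar factor is positive. Hence the ascent line follows $(s,\omega(s))$, which lies on the axis for $s\ge2$. For large $r$, its earlier part is unaffected. Undoing the rescaling and reversing time gives the cell. □

### 3.2 Proofs of the Theorems

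*Proof of Theorem 3.1* By Lemma 3.1, it suffices to construct cells satisfying its hypothesis for $(n,k)=(3,1)$ and for $k=n-1\ge2$.

*Case 1: $n=3$ and $k=1$.* We collapse one transversal direction, let the flow turn the other one, and then collapse it as well. Set

$$d:=(8,7,-1),\quad u:=(1,-1,1),\quad E_+:=e_3^\perp,\quad E_-:=\mathbb Rd,\quad A_0:=\operatorname{diag}(1,\tfrac12,-100).$$

Then $A_0\in\mathcal K$ and $u\perp d$. In (7), take

$$m:=1,\qquad G(y):=\psi(\langle u,y\rangle)-\psi(y_3-2).$$

Along $y^\epsilon$, solve the adjoint equation

$$\dot\xi=-\nabla^2\phi_\epsilon(y^\epsilon)\xi,\qquad\xi(0)=P_{e_1^\perp}d=(0,7,-1).$$

The product $\langle\xi,\dot y^\epsilon\rangle$ is constant, and it is zero because $\dot y^\epsilon(0)=e_1$.

First let $\epsilon=0$. Then $\dot y=e_1+au-be_3$, where $a:=\theta(\langle u,y\rangle)$ and $b:=\theta(y_3-2)$. In particular, $\frac{d}{d\tau}\langle u,y\rangle=1+3a-b\ge0$. On $[0,2]$ we have $y_3\le2$, so $b=0$ and $\langle u,y\rangle\ge\tau$. Hence $a=1$ for all $\tau\ge2$.

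On $[0,2]$, the vector $\xi$ changes only by multiples of $u$. Orthogonality to $\dot y(2)=(2,-1,1)$ therefore gives $\xi(2)=(2,5,1)$. Afterwards, $\xi$ changes only by multiples of $e_3$, so

$$\dot y=(2,-1,1-b),\qquad\xi=\Big(2,5,\frac1{1-b}\Big),\qquad\langle\xi,d\rangle=51-\frac1{1-b}.$$

The scalar equation $\dot y_3=1-\theta(y_3-2)$ shows that $b<1$ and $b\to1$. Thus $\langle\xi,d\rangle$, which starts at $50$, becomes negative in finite time.

By continuous dependence, this sign change persists for small $\epsilon>0$. Moreover, $\dot y_1^\epsilon\ge\epsilon y^\epsilon_1+1$, so Lemma 3.4 applies. After reversing time, we obtain a cell, times $\sigma_1<\sigma_2$, and a nonzero solution of $\dot\xi=\nabla^2\phi(x)\xi$ such that

$$\xi(\tau)\in N(\tau),\qquad\xi(\sigma_1)\perp d,\qquad\xi(\sigma_2)=P_{N(\sigma_2)}d.$$

Let $v_1:=\xi(\sigma_1)/\|\xi(\sigma_1)\|$, and let $v_2$ be a unit vector spanning $N(\sigma_2)\cap\xi(\sigma_2)^\perp$. Both vectors are orthogonal to $E_-$. For every $w$, the product $\langle\xi(\tau),\Phi(\tau,\sigma_1)w\rangle$ is constant. Hence $\Pi(\sigma_2,\sigma_1)$ maps $N(\sigma_1)\cap v_1^\perp$ into $\mathbb Rv_2$, and so

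$$(I-v_2v_2^T)\,\Pi(\sigma_2,\sigma_1)\,(I-v_1v_1^T)=0\quad\text{on }N(\sigma_1).$$

Fix a window containing $\sigma_1$ and $\sigma_2$ in its interior. Applying Lemma 3.3 at these two times makes its transversal map arbitrarily small without changing $\rho$. This settles Case 1.

*Case 2: $k=n-1\ge2$.* Here we collapse one direction and arrange for the transversal map to be nearly nilpotent. For small $\kappa>0$, set

$$E_+:=\mathbb R(\kappa e_1+e_3),\qquad E_-:=e_1^\perp,\qquad A_0:=\operatorname{diag}\big(1,-\tfrac{\kappa^2}2I\big)\in\mathcal K.$$

The vectors $u:=9e_1-4e_2-9\kappa e_3$ and $v:=3e_1+2e_2-3\kappa e_3$ are orthogonal to $E_+$. In (7), take

$$m:=11,\qquad G(y):=-\psi(\langle u,y\rangle)-\psi(\langle v,y\rangle-330).$$

First consider the limiting equation with $\kappa=\epsilon=0$. Put $a:=\theta(\langle u,y\rangle)$ and $b:=\theta(\langle v,y\rangle-330)$. Then

$$\dot y_1=11-9a-3b,\qquad\langle u,\dot y\rangle=99-97a-19b,\qquad\langle v,\dot y\rangle=33-19a-13b\in[1,33].$$

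The quantity $\langle v,y\rangle$ needs time at least $10$ to reach $331$. Until then $b=0$, so at that moment $\langle u,y\rangle\ge20$. It reaches $332$ within one further time unit, during which $\langle u,y\rangle$ decreases by at most $17$. At that point $a=b=1$ and $\dot y_1=-1$. Since $\dot y_1(0)=11$, the derivative $\dot y_1$ changes sign. We fix $\kappa,\epsilon>0$ so small that this persists.

Next we verify the hypothesis of Lemma 3.4. The Hessians of $\tilde\phi$ lie in a compact convex subset of $\mathcal K$, so $\|\nabla\tilde\phi(y)\|\ge c\|y\|$ for some $c>0$. Also $\tilde\phi(y)\le y_1^2/2$. Along $\tilde y$, the value of $\tilde\phi$ is positive and satisfies $\frac d{d\tau}\tilde\phi\ge2c^2\tilde\phi$. Hence $\tilde y_1$ never vanishes and tends to $+\infty$.

We obtain a cell and a time $\sigma$ with $e_1\in N(\sigma)$. Take a window $[\tau_0,\tau_1]$ around $\sigma$. The map

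$$\Pi_0:=\Pi(\tau_1,\sigma)(I-e_1e_1^T)\Pi(\sigma,\tau_0)$$

on $e_1^\perp$ is singular. Thus $\Pi_0=YJZ$, with $Y,Z$ invertible and $J$ nilpotent of the same rank. For $X:=Z^{-1}Y^{-1}$, the product $\Pi_0X$ is nilpotent. We may assume that $\det X>0$, because multiplying $X$ on the left by the reflection along a kernel vector of $\Pi_0$ does not change $\Pi_0X$.

By Fact 2.2(i), $X=e^{-S_l}\cdots e^{-S_1}$ with symmetric $S_i$. Choose smooth functions $j_1,\dots,j_l\ge0$ of integral one, with successive disjoint compact supports in $(-\infty,\tau_0)$. Long supports make them uniformly small, so Lemma 3.2(i) applies to

$$S(\tau):=\sum_ij_i(\tau)\operatorname{diag}(0,S_i).$$

The new cell has a window $[\tau_0',\tau_1]$. Since $B$ is a multiple of the identity, $\Pi(\tau_0,\tau_0')$ is a positive multiple of $X$.

Keep this window fixed, and apply Lemma 3.3 at $\sigma$ with the vector $e_1\perp E_-$. The transversal map becomes arbitrarily close to a multiple of $\Pi_0X$, so its spectral radius becomes less than $\rho$. □

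*Proof of Theorem 3.2* Suppose that $E_+\perp E_-$ and that $h$ satisfies Definition 2.1(i). Write the difference of two flow lines as $w=w_++w_-$, with $w_\pm\in E_\pm$. By Fact 2.1(ii), $\dot w=-A(\tau)w$ with $A(\tau)\in\mathcal K$. Therefore

$$\tfrac12\tfrac d{d\tau}\big(\|w_-\|^2-\|w_+\|^2\big)=\langle w_+,Aw_+\rangle-\langle w_-,Aw_-\rangle\ge0.$$

If $w(0)\in E_-\setminus\{0\}$, then $w$ cannot tend to zero. Hence $h$ is not a trap.

Now suppose that the splitting is not orthogonal. Choose $b_0\in E_-^\perp\setminus E_+$ and a unit vector in $E_+\cap b_0^\perp$, which we take as $e_1$. Then

$$N:=e_1^\perp=U_1\oplus U_2,\qquad U_1:=E_+^\perp,\qquad U_2:=E_-^\perp\cap N.$$

Since $b_0\in U_2$, these two subspaces are not orthogonal. Let

$$\mathcal V:=\operatorname{span}\{ab^T+ba^T:a\in U_1,\ b\in U_2\}.$$

Its elements annihilate $e_1$, and $\mathcal K+\mathcal V=\mathcal K$. We claim that the Lie algebra $\mathfrak g$ generated by $\mathcal V$ on $N$ contains $I_N$.

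The algebra $\mathfrak g$ is closed under transposition and contains a matrix with nonzero trace. Hence the Frobenius projection $Z$ of $I_N$ onto $\mathfrak g$ is symmetric and nonzero. For $X,Y\in\mathfrak g$,

$$\langle[X,Z],Y\rangle=\langle Z,[X^T,Y]\rangle=\operatorname{tr}[X^T,Y]=0.$$

Thus $Z$ commutes with $\mathfrak g$.

For unit vectors $a\in U_1$ and $b\in U_2$, the vector $a+b$ is an eigenvector of $ab^T+ba^T$ with the simple eigenvalue $1+\langle a,b\rangle$. It is therefore an eigenvector of $Z$. Since $\dim N\ge3$, the lines $\mathbb R(a+b)$ form a connected family, so they all belong to the same eigenvalue of $Z$. They span $N$, so $Z$ is a nonzero multiple of $I_N$. This proves the claim.

By Fact 2.2(ii), for each $\epsilon>0$ we can write $\epsilon I_N=e^{-S_l}\cdots e^{-S_1}$ with $S_i\in\mathcal V$. Take $A_0:=P_{E_+}-cP_{U_1}$, which lies in $\mathcal K$ for large $c$. Consider the cell $\phi=Q$, $x(\tau)=e^{-\tau}e_1$, with window $[0,1]$.

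Apply Lemma 3.2(i) to $S=\sum_ij_iS_i$, where the $j_i\ge0$ have integral one and successive disjoint supports shrinking to $\tau=1/2$. By Gronwall's inequality, $\Pi(1,0)$ tends to $\epsilon e^{-B}$. For small $\epsilon$, Lemma 3.1 gives a trap. □

The planar proof compares two rates. A PLK inequality bounds the decay of convergent orbits, while a weighted geometric mean limits how fast two orbits can approach each other. The estimate for this mean is the two-state case of the Donsker–Varadhan variational formula [6].

*Proof of Theorem 3.3* (i): Assume that $\bar x=0$ and $h(0)=0$. Decrease $\mu$ slightly, keeping the strict bound on $\gamma$. By Fact 2.1(i), the generalized Hessians on a ball around $0$ then lie in a compact convex set $K$ of matrices with eigenvalue moduli in $[\mu,L]$.

Put $\ell:=\gamma L$ and $m:=\mu/L$, so that $\ell<4m/(1+3m)\le1$. The map $T:=I-\gamma\nabla h$ is bi-Lipschitz. It therefore suffices to show that $W$ is null, where $W$ is the Borel set of points whose orbits stay in a small ball around $0$ and converge to $0$. If the index is two, then $\|Tx\|\ge\|x\|$ on this ball and $W=\{0\}$. Assume from now on that the index is one.

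*Step 1: decay of orbits.* By Fact 2.1(ii) and (iii), $\nabla h$ has a local inverse $\Psi$ that is $1/\mu$-Lipschitz. Integration along $s\mapsto\Psi(s\nabla h(x))$ gives $h(x)\le\|\nabla h(x)\|^2/(2\mu)$ near $0$. For an orbit starting in $W$, the descent lemma yields

$$0\le h(x^{t+1})\le h(x^t)-\gamma(1-\ell/2)\|\nabla h(x^t)\|^2\le r\,h(x^t),\qquad r:=1-m\ell(2-\ell).$$

These inequalities also give $\mu^2\|x^t\|^2\le\|\nabla h(x^t)\|^2=O(h(x^t))$. Hence

$$\|x^t\|^2=O(r^t).\tag{8}$$

*Step 2: choice of coordinates.* By the minimax theorem, there are positive semidefinite matrices $P,P'$ of trace one such that

$$\langle A,P\rangle\le-\mu,\qquad\langle A,P'\rangle\ge\mu\qquad\text{for all }A\in K.$$

The matrix $P-P'$ is nonzero and traceless. Choose orthonormal coordinates in which its diagonal is zero and its off-diagonal entry is positive. Then $A_{12}<0$ for all $A\in K$. Put $p_i:=P_{ii}$ and $v:=(\sqrt{p_1},\sqrt{p_2})$. Since $P_{12}\le\sqrt{p_1p_2}$, the unit vector $v$ satisfies $\langle v,Av\rangle\le\langle A,P\rangle\le-\mu$.

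*Step 3: separation of orbits.* On the open positive quadrant, define $V(w):=w_1^{p_1}w_2^{p_2}$, so that $V(w)\le\|w\|$. Let $A\in K$ and $Y:=\log(I-\gamma A)$. In dimension two, $Y=c_0I-c_1A$ with $c_1>0$, so $Y_{12}>0$. The flow $\dot w=Yw$ therefore preserves the quadrant, and

$$\frac d{d\tau}\log V(w)=p_1Y_{11}+p_2Y_{22}+Y_{12}\Big(p_1\frac{w_2}{w_1}+p_2\frac{w_1}{w_2}\Big)\ge\langle v,Yv\rangle.$$

By concavity, $\log(1-\gamma s)\ge\frac12\log(1-\ell^2)-\frac sL\operatorname{artanh}\ell$ for $|s|\le L$. Thus $\langle v,Yv\rangle\ge\frac12\log(1-\ell^2)+m\ell$. Integrating over $[0,1]$, we obtain

$$V((I-\gamma A)w)^2\ge r'V(w)^2,\qquad r':=(1-\ell^2)(1+2m\ell).\tag{9}$$

Moreover,

$$r'-r=\ell(4m-\ell-m\ell-2m\ell^2)\ge\ell\big(4m-(1+3m)\ell\big)>0.$$

Suppose that two points of $W$ differ by a vector in the open positive quadrant. By Fact 2.1(ii) and (9), the squared distance between their orbits is at least a positive multiple of $(r')^t$. This contradicts (8). Hence each line parallel to $(1,1)$ meets $W$ at most once, and $W$ is null by Fubini's theorem.

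(ii): Choose $\mu'>\mu$ and $L'<L$ with $3\mu'<L'$ and $\gamma(L'^2+3\mu'^2)>4\mu'$. Put

$$a:=\sqrt{L'^2-\mu'^2},\qquad\rho:=1-\gamma\mu',\qquad A_s:=\begin{pmatrix}\mu'&s\\s&-\mu'\end{pmatrix}.$$

The segment $\{A_s:|s|\le a\}$ has an open convex neighborhood $\mathcal O$ in which all eigenvalue moduli lie in $(\mu,L)$.

Start from $\frac12\langle x,A_0x\rangle$, and use Lemma 3.2(ii) to prescribe the Hessians $A_a$ at $e_1$ and $A_{-a}$ at $\rho e_1$. Repeat this perturbation on all scales as in (6), with ratio $\rho^2$. The resulting function $h$ satisfies the hypotheses of the theorem at $\bar x=0$, and $T(\rho^2x)=\rho^2T(x)$.

The map $\rho^{-2}T^2$ fixes $e_1$. With $J:=\operatorname{diag}(1,-1)$, its derivative there is

$$\rho^{-2}(I-\gamma A_{-a})(I-\gamma A_a)=\rho^{-2}\big(J(I-\gamma A_a)\big)^2.$$

The eigenvalues of $J(I-\gamma A_a)$ are $-\gamma\mu'\pm\sqrt{1-\gamma^2a^2}$. Since $\gamma a<1$ and $2\gamma\mu'<1$, their moduli are less than $\rho$ exactly when $\gamma(a^2+4\mu'^2)>4\mu'$. This holds by the choice of $\mu'$ and $L'$. Thus $e_1$ is an attracting fixed point of $\rho^{-2}T^2$. For all $x$ near $e_1$, it follows that $T^{2t}x=\rho^{2t}(\rho^{-2}T^2)^tx\to0$, and hence $T^tx\to0$. □

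## 4 Saddle Point Convergence of DME-Specific Algorithms

We now transfer Theorem 3.1 to problem (1). A single decomposition works for all values of $\lambda$, $\alpha$ and $\beta$.

**Theorem 4.1** (A DC problem that traps all three algorithms) *Let $n\ge3$ and $1\le k\le n-1$. There are a strongly convex function $f\in C^{1,1}$, a function $g=\frac M2\|\cdot\|^2$ with $M>0$, and a nonempty open set $U$ such that the following hold for every $\lambda>0$.*

*(i) Both $F$ and $F_\lambda$ are level-bounded, have only nondegenerate critical points, and have PLK exponent $1/2$. For both functions, the origin is a critical point of index $k$ and is not a local minimizer.*

*(ii) For every $\alpha\in(0,2)$, **GD** converges linearly to the origin whenever $\operatorname{prox}_{\lambda g}(s^0)\in U$.*

*(iii) For every $\beta\in(0,2)$, **IGD** with $p=F$ and $q=g$ converges linearly to the origin from a nonempty open set of pairs $(x^0,z^0)$.*

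*(iv) The DC algorithm $\nabla f(x^{t+1})=\nabla g(x^t)$ converges linearly to the origin whenever $x^0\in U$.*

*Proof* Take a trap $h$ from Theorem 3.1, with $K,U,\eta,c,C$ as in Definition 2.1. Let

$$F_0:=\chi(\cdot/(3C))\,h+\big(1-\chi(\cdot/(3C))\big)\tfrac12\|\cdot\|^2.$$

The nonzero critical points of $F_0$ lie in the shell $\{3C\le\|x\|\le6C\}$. Let $\chi_1$ be smooth, equal to one near this shell, and compactly supported in $\{\|x\|>2C\}$. By Sard's theorem, $\nabla F_0$ on $\mathbb R^n\setminus\{0\}$ has arbitrarily small regular values $a$. For such a small $a$, all nonzero critical points of $F:=F_0-\chi_1\langle a,\cdot\rangle$ are nondegenerate. The function $F$ is level-bounded and equals $h$ on $\{\|x\|\le2C\}$.

Let $L$ be a Lipschitz modulus of $\nabla F$. Choose $M$ so large that $\delta:=2L/M$ satisfies $\delta\le1/4$ and $6\delta L\le\eta$, and that

$$A(I+\nu A)^{-1}\in\mathcal K\qquad\text{for all }A\in K,\ 0\le\nu\le1/M.\tag{10}$$

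Set $g:=\frac M2\|\cdot\|^2$ and $f:=F+g$.

(i): Put $\nu:=\lambda/(1+\lambda M)<1/M$. Given $s$, let $u:=\operatorname{prox}_{\lambda g}(s)=s/(1+\lambda M)$ and $w:=\operatorname{prox}_{\lambda f}(s)$. Completing the square gives

$$w+\nu\nabla F(w)=u,\qquad F_\lambda(s)=F(w)+\frac{\|w-u\|^2}{2\nu},\qquad\nabla F_\lambda(s)=\frac{\nabla F(w)}{1+\lambda M}.\tag{11}$$

The map $s\mapsto w$ is bi-Lipschitz, fixes the origin, and is smooth elsewhere. Hence $F_\lambda$ is level-bounded, and its critical points correspond to those of $F$. For $s\ne0$,

$$\nabla^2F_\lambda(s)=(1+\lambda M)^{-2}A(I+\nu A)^{-1},\qquad A=\nabla^2F(w).$$

Thus the nonzero critical points of $F_\lambda$ are nondegenerate, and $\partial^2F_\lambda(0)\subset\mathcal K$ by (10). Both functions are strictly concave along $E_-$ near the origin. The PLK exponent follows from Fact 2.1(iv).

(ii)–(iv): We show that each algorithm has the form

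$$u^{t+1}=u^t-\gamma\nabla F(w^t),\qquad0<\gamma\le2/M,\qquad\|w^t-u^t\|\le\delta\|u^t\|.\tag{12}$$

For **GD**, take $u^t:=\operatorname{prox}_{\lambda g}(s^t)$, $w^t:=\operatorname{prox}_{\lambda f}(s^t)$ and $\gamma:=\alpha\nu/(1+\lambda M)$, and use (11). For the DC algorithm, take $u^t:=x^t$, $w^t:=x^{t+1}$ and $\gamma:=1/M$. In both cases $\|w^t-u^t\|\le\frac\delta2\|w^t\|$, which implies the last inequality in (12).

For **IGD**, take $u^t:=\operatorname{prox}_{\lambda g}(z^t)$, $w^t:=x^t$ and $\gamma:=\beta\nu/(1+\lambda M)$. Then (4) gives the recursion in (12), together with $w^{t+1}-u^{t+1}=(\gamma-\nu)\nabla F(w^t)$. Start in the open set where $u^0\in U$ and $\|w^0-u^0\|<\delta\|u^0\|$. If the last inequality in (12) holds at step $t$, then $|\gamma-\nu|\le1/M$ and $\delta\le1/4$ give

$$\|w^{t+1}-u^{t+1}\|\le\tfrac58\delta\|u^t\|,\qquad\|u^{t+1}\|\ge\tfrac{11}{16}\|u^t\|.$$

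Hence it also holds at step $t+1$.

By Remark 2.1, the polygon through the points $u^t$ is an $\eta$-curve of $F$. Suppose that it reaches the sphere of radius $2C$. Continuing it from the first such time by a flow line of $h$ would give an $\eta$-curve of $h$ that violates Definition 2.1(ii). The polygon is therefore an $\eta$-curve of $h$, and $\|u^t\|\le Ce^{-c\gamma t}$. All the other iterates are $O(\|u^t\|)$. □

In the plane, short steps do give the stronger conclusion.

**Corollary 4.1** *Let $n=2$, and let $F_\lambda$ be level-bounded. Suppose that all generalized Hessians at its critical points have eigenvalues of modulus at least $\mu>0$. If*

$$0<\alpha<\frac{4\lambda\mu}{1+3\lambda\mu},$$

*then **GD** converges to a local minimizer of $F_\lambda$ from almost every initial point.*

*Proof* By the descent lemma, the iterates are bounded, their increments tend to zero, and their cluster points are critical. The critical points are isolated by Fact 2.1(iii). Hence there are at most countably many of them, and the iterates converge. Apply Theorem 3.3(i), with $L=1/\lambda$ and $\gamma=\alpha\lambda$, at each critical point of positive index. □

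## 5 Conclusions

For a level-bounded DME function, nonsingular generalized Hessians at the critical points give the PLK exponent $1/2$ and linear convergence to a stationary point. In dimension three and higher, this cannot be strengthened to convergence to a local minimizer from almost every initial point, for any choice of the smoothing parameter and step size. In the plane, the strengthening holds for **GD** with short constant steps. For general planar $C^{1,1}$ functions, we determined the step size threshold up to a factor $1+O(\mu/L)$, but not exactly. Our counterexamples are not semialgebraic, so they do not decide what happens under that additional assumption when $n\ge3$.
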